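# Slices That Look Uniform and Overfit: Limits of PAC-Bayesian Bounds for Adaptive Sliced-Wasserstein Distances

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive Sliced-Wasserstein distances (SW) learn their distribution of slices from data. Ohana, Nadjahi, Rakotomamonjy and Ralaivola bounded the resulting generalization gap by a Kullback-Leibler (KL) term, which they estimate from sampled slices when the distribution is given by a neural network. We determine the best guarantee that any method can extract from such samples. For SW of order one between sub-Gaussian measures on $\mathbb R^d$, with $m$ slices and $d\le n\le\mathrm{poly}(d)$ data points, we obtain: i) a learning rule whose $m$ slices are statistically indistinguishable from uniform ones and yet overfit by $\sqrt{d/(n+m)}$, ii) the optimal rate $\sqrt{(1+\mathrm{KL})/n}+\sqrt{d/(n+m)}$ for bounds computed from $m$ slices, and iii) a reduction showing that, under standard lattice assumptions, no such bound computed in polynomial time improves on the max-sliced rate $\sqrt{d/n}$ by a power of $d$.

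## 1. Introduction

The Sliced-Wasserstein distance (Rabin et al., 2012) compares two measures $\mu,\nu$ by averaging Wasserstein distances between their one-dimensional projections. Its adaptive variants fit the distribution $\rho$ of projection directions to the empirical measures $\mu_n,\nu_n$. Max-SW selects one direction (Deshpande et al., 2019), while distributional SW (DSW) optimizes $\rho$ under a diversity constraint (Nguyen et al., 2021). Fitted directions can find structure in pure noise (Bickel et al., 2018). The error is of order $1/\sqrt n$ for a fixed $\rho$, but of order $\sqrt{d/n}$ for the worst direction (Boedihardjo, 2024).

Ohana et al. (2023) used PAC-Bayesian theory to show that a learned $\rho$ generalizes when its KL divergence from a prior is small. For their neural parameterization this divergence is intractable, so they train with the sample-based estimator of Ghimire et al. (2021). They close by asking for refined bounds, for an explanation of the generalization of DSW, and for a cheaper algorithm, the KL estimate being the bottleneck.

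These questions lead to a common problem: *how small a generalization gap can be certified from $m$ slices drawn from the learned distribution?* Obstacles to estimating divergences are known (McAllester & Stratos, 2020), but they do not settle it, because a certificate need not estimate KL. It could use another divergence (Amit et al., 2022; Beck et al., 2026), a diversity statistic, or none of these. Existing impossibility results for generalization measures (Gastpar et al., 2023) concern overparameterized learning. Here a tight bound exists, and the issue is whether samples give access to it. To our knowledge, no lower bound was known for this problem.

We solve it up to constants. Even when the slices are truly uniform, the smallest valid penalty is of order
$$\frac1{\sqrt n}+\sqrt{\frac d{n+m}}.$$
With fewer slices than data points, nothing beats the max-SW rate. A dimension-free guarantee requires of order $nd$ slices, and that many suffice. Under a standard hardness assumption, this guarantee cannot be computed efficiently.

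Section 2 gives the background. Section 3 presents the example, the matching upper bound and their applications. Section 4 treats computation. All proofs are in the appendix.

**Notations.** $\mathcal U$ is the uniform distribution on $\mathbb S^{d-1}$ and $\gamma_d=\mathcal N(0,I_d)$. The dataset $S_n$ consists of independent samples $x_1,\dots,x_n\sim\mu$ and $y_1,\dots,y_n\sim\nu$. For $\Theta=(\theta_1,\dots,\theta_m)$, let $\rho_\Theta=\frac1m\sum_j\delta_{\theta_j}$. We write $\bar v=v/\|v\|$ and
$$\Delta=\sqrt{d/(n+m)}.$$
Positive constants $c,C$ may change between lines and depend only on the parameters in their subscripts. Throughout, $\delta\in(0,1/4]$ and $A\ge2$ are fixed, $d$ is large enough in terms of $A$, and $d\le n\le d^A$. The number $m\ge1$ is arbitrary.

## 2. Background

### 2.1. Sliced-Wasserstein Distances

Let $\theta^*_\sharp\mu$ be the law of $\langle\theta,x\rangle$ for $x\sim\mu$. We work with SW of order one and its generalization gap,
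$$\mathrm{SW}(\mu,\nu;\rho)=\int \mathrm W_1(\theta^*_\sharp\mu,\theta^*_\sharp\nu)\,d\rho(\theta),\qquad \mathrm{gap}(\rho)=\mathrm{SW}(\mu_n,\nu_n;\rho)-\mathrm{SW}(\mu,\nu;\rho).$$
DSW is the supremum of $\mathrm{SW}(\mu,\nu;\rho)$ subject to $\mathbb E_{\theta,\theta'\sim\rho}|\langle\theta,\theta'\rangle|\le C_{\rm DSW}$.

**Definition 1 (Classes of measures).** The sub-Gaussian class $\mathcal G$ consists of all $\mu$ with $\int e^{\langle v,x\rangle}d\mu\le e^{\|v\|^2/2}$ for every $v\in\mathbb R^d$. The larger class $\mathcal M$ consists of all $\mu$ with $\|\langle\theta,\cdot\rangle\|_{L^4(\mu)}\le4$ for every $\theta\in\mathbb S^{d-1}$.

### 2.2. PAC-Bayesian Bounds

For $\mu,\nu\in\mathcal G$, prior $\mathcal U$ and fixed $\lambda>0$, the bound of Ohana et al. (2023) states that, with probability at least $1-\delta$, every $\rho$ satisfies
$$\mathrm{gap}(\rho)\le\frac{C\lambda}n+\frac{\mathrm{KL}(\rho\|\mathcal U)+\log(1/\delta)}\lambda+C\sqrt{\frac{\log n}n}.\tag{1}$$
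When $\lambda$ is tuned to a budget $\mathrm{KL}\le K$, this is of order $\sqrt{(K+\log n)/n}$.

We consider all replacements of the right-hand side by a function of sampled slices. A *learning rule* is a Markov kernel that maps $S_n$ to a distribution $\hat\rho$ on $\mathbb S^{d-1}$. Its *slices* $\Theta=(\theta_1,\dots,\theta_m)$ are i.i.d. from $\hat\rho$ given $S_n$.

**Definition 2 (Slice penalty).** An *$m$-slice penalty* is a measurable function $\Phi(\Theta)\ge0$, possibly using independent randomness. It is *valid* on a class $\mathcal C$ if, for all $\mu,\nu\in\mathcal C$ and every learning rule,
$$\mathbb P\big(\mathrm{SW}(\mu,\nu;\hat\rho)\ge\mathrm{SW}(\mu_n,\nu_n;\hat\rho)-\Phi(\Theta)\big)\ge1-\delta .$$

The quantifier over learning rules corresponds to "every $\rho$" in (1). The best guarantee available under a KL budget $K$ is
$$\Gamma(n,d,m,K)=\inf_{\Phi\text{ valid on }\mathcal G}\ \ \sup_{\mathrm{KL}(\rho\|\mathcal U)\le K}\ \mathbb E_{\Theta\sim\rho^{\otimes m}}\Phi(\Theta).$$

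## 3. Optimal Generalization Bounds from Sampled Slices

**Theorem 1.** For $0\le K\le d$,
$$c_A\left(\sqrt{\frac{1+K}n}+\sqrt{\frac d{n+m}}\right)\le\Gamma(n,d,m,K)\le C_\delta\left(\sqrt{\frac{1+K}n}+\sqrt{\frac d{n+m}}\right).$$
One penalty attains the upper bound for all $K$. The lower bound uses only validity at $\mu=\nu=\gamma_d$.

The PAC-Bayesian rate is therefore attainable from samples exactly when $n+m\gtrsim nd/(1+K)$. Table 1 summarizes our results at $K=0$.

| Input to the penalty | Smallest valid penalty at $\rho=\mathcal U$ | Result |
|---|---|---|
| $m$ slices | $n^{-1/2}+\Delta$ | Theorem 1 |
| $m$ slices and $S_n$ (class $\mathcal M$, $n\ge d^2$) | $n^{-1/2}+\Delta$ | Theorem 3 |
| Polynomially many slices, polynomial time | $d^{1/2-o(1)}/\sqrt n$, if CLWE is hard | Theorem 4 |

*Table 1. With exact knowledge of $\rho$, the rate would be $n^{-1/2}$.*

### 3.1. An Example of Undetectable Overfitting

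Algorithm 1 defines $\hat\rho$ through a sampler. It is a stochastic network with one hidden unit per training point.

> **Algorithm 1: Planted slices.**
>
> **Input:** points $x_1,\dots,x_n$, an integer $\ell\le d/4$, a strength $\tau\in(0,1/2]$, an activation $\sigma:\mathbb R\to[-1,1]$.
>
> Put $r=d-\ell$ and split $x_i=(w_i,z_i)\in\mathbb R^r\times\mathbb R^\ell$. Let $Z$ be the matrix with rows $z_i$, and let $O=Z(Z^\top Z)^{-1/2}$. To draw a slice:
>
> 1. Draw independent $u\sim\gamma_r$, $g\sim\gamma_\ell$ and $\zeta\sim\gamma_n$.
> 2. Draw conditionally independent signs $b_i$ with means $\sigma(\langle u,\bar w_i\rangle)$, and set $s_i=b_i|\zeta_i|$.
> 3. Set $v=\tau O^\top s+\sqrt{1-\tau^2}\,g$ and **return** $\theta=(u,v)/\|(u,v)\|$.

**Theorem 2.** Let $\mu=\nu=\gamma_d$. There are parameters $\ell,\tau,\sigma$ for which the slices of Algorithm 1 satisfy
$$\mathrm{TV}\big(\mathrm{Law}(\Theta),\,\mathcal U^{\otimes m}\big)\le d^{-A},\tag{2}$$
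while
$$\mathbb E\big(c_A\Delta-\mathrm{gap}(\hat\rho)\big)_+\le C/\sqrt n.\tag{3}$$
Inequality (3) also holds with $\rho_\Theta$ in place of $\hat\rho$.

For example, with $m=n$ the gap is at least $c_A\sqrt{d/n}$ with probability $1-C_A/\sqrt d$. This is the order of the max-SW gap, yet no test on $n$ slices can tell them from uniform ones.

**Discussion.** If the signs were fair, $\theta$ would be exactly uniform. Their bias moves the projection of $x_i$ by about $\tau\ell s_i/\sqrt{nd}$. This displacement is correlated with the position of the projection, so the $n$ displacements reinforce each other in $\mathrm W_1$. An observer of the slices, however, must detect one of $n$ hidden directions, each at a low signal-to-noise ratio. We prove (2) by removing these directions one at a time.

Hiding a single direction by cancelling low-order Hermite coefficients is an idea of Diakonikolas et al. (2017); see Damian et al. (2024) for single-index models. The new step is to combine $n$ such directions, taken from the training set, so that their effects on the gap add up.

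### 3.2. A Generic Upper Bound

The next result converts any bound on $\mathrm{SW}(\mu_n,\mu;\rho)$ into a slice penalty, without estimating the divergence that appears in it.

**Proposition 1.** Let $\mathcal C\subset\mathcal M$, and let $\varepsilon$ be a function of $\rho$ with values in $[0,\infty]$. Suppose that for each $\mu\in\mathcal C$, with probability at least $1-\delta/8$,
$$\mathrm{SW}(\mu_n,\mu;\rho)\le\varepsilon(\rho)\quad\text{for all }\rho.$$
Then some $m$-slice penalty is valid on $\mathcal C$ and satisfies $\mathbb E_{\rho^{\otimes m}}\Phi\le C_\delta(\varepsilon(\rho)+\Delta)$ for every $\rho$.

The penalty is built from the largest error on the observed slices among all pairs of measures compatible with $\varepsilon$. Its analysis requires a Monte Carlo bound that is uniform over these pairs. Related results treat a fixed pair (Nietert et al., 2022) or give uniform limit theorems for a fixed number of atoms (Tanguy et al., 2023).

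### 3.3. Application to DSW and to Other Divergences

**Corollary 1.** If $\mu=\nu=\gamma_d$ and $C_{\rm DSW}\ge2/\sqrt d$, then $\mathrm{DSW}(\mu_n,\nu_n)\ge c_A\sqrt{d/n}$ with probability at least $1-C_A/\sqrt d$.

The distribution $\mathcal U$ itself has $\mathbb E|\langle\theta,\theta'\rangle|\asymp1/\sqrt d$. So diversity alone cannot explain the generalization of DSW observed by Ohana et al. (2023).

Bound (1) is infinite for finitely many slices. The next corollary limits every attempt to repair this by changing the divergence.

**Corollary 2.** Let $\varepsilon$ be measurable. Suppose that for $\mu=\nu=\gamma_d$, with probability at least $1-\delta$, $\mathrm{gap}(\rho)\le\varepsilon(\rho)$ for all $\rho$. If $m\le c_And$ and $\Theta\sim\mathcal U^{\otimes m}$, then $\varepsilon(\rho_\Theta)\ge c_A\Delta$ with probability at least $1/2$.

### 3.4. Bound for Penalties That Read the Training Data

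We now allow penalties $\Phi(S_n,\Theta)\ge0$, with validity as in Definition 2. This includes bootstrap and empirical-variance corrections. On $\mathcal M$, the extra input does not improve the rate.

**Theorem 3.** Suppose $n\ge d^2$, and let $\Theta\sim\mathcal U^{\otimes m}$ be independent of $S_n$. Then
$$c_A\big(n^{-1/2}+\Delta\big)\le\inf_{\Phi\text{ valid on }\mathcal M}\ \sup_{\mu,\nu\in\mathcal M}\mathbb E\,\Phi(S_n,\Theta)\le C_\delta\big(n^{-1/2}+\Delta\big).$$

## 4. Computation of Generalization Bounds from Sampled Slices

Theorem 1 shows that polynomially many slices contain enough information for a dimension-free bound. We now show that extracting it is hard.

**Definition 3 (Continuous LWE).** Let $\omega=\sqrt{8\pi d_0}$ and let $w$ be a hidden uniform point of $\mathbb S^{d_0-1}$. The CLWE problem is to distinguish i.i.d. pairs $(u,\phi)$, where
$$u\sim\gamma_{d_0},\qquad\phi=\omega\langle u,w\rangle+\mathcal N(0,\pi/2)\pmod{2\pi},$$
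from pairs in which $\phi$ is uniform and independent of $u$.

After rescaling, this is the problem of Bruna et al. (2021) with their parameters $\beta=1/2$ and $\gamma=2\sqrt{d_0}$. They prove that a polynomial-time algorithm with inverse-polynomial advantage would give polynomial-time quantum algorithms for the worst-case lattice problems GapSVP and SIVP, within polynomial factors. As is usual for this problem, we disregard the rounding of real numbers.

**Theorem 4.** Fix $\alpha\in(0,1/2)$. Let $n(d)\in[d,d^A]$ and $m(d)\le\mathrm{poly}(d)$ be efficiently computable. Suppose a polynomial-time algorithm computes, for all large $d$, an $m$-slice penalty that is valid on $\{\gamma_d\}$ and satisfies
$$\mathbb E_{\mathcal U^{\otimes m}}\Phi\le d^{-\alpha}\sqrt{d/n}.$$
Then CLWE can be solved in polynomial time with inverse-polynomial advantage.

The constant penalty $C_\delta\sqrt{d/n}$ is valid on $\mathcal M$. If CLWE is hard, its exponent of $d$ is thus optimal among efficient slice penalties.

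The proof runs Algorithm 1 with a sinusoidal activation. Song et al. (2021) derived hardness for a single periodic neuron from CLWE, and Goldwasser et al. (2022) used CLWE to hide backdoors in trained models.

## 5. Conclusion

Replacing the KL term by a function of $m$ sampled slices costs an additive term of order $\sqrt{d/(n+m)}$. Under a lattice assumption, requiring polynomial time removes essentially all of the advantage over max-SW. This favors parameterizations with a computable KL divergence, such as the von Mises-Fisher family used by Ohana et al. (2023).

Our lower bounds concern guarantees that hold for every learning rule. They do not apply to held-out evaluation, to certificates that inspect network weights, or to analyses of a particular optimizer. We leave open the rate for superpolynomial $n$, and whether Theorem 3 holds on $\mathcal G$.

## A1. Preliminaries

We use the following standard facts; see Vershynin (2018) for the concentration and empirical-process tools.

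**(F1) Gaussian vectors and matrices.** For $g\sim\gamma_j$, we have $\mathbb P(|\|g\|-\sqrt j|>t)\le2e^{-ct^2}$ and $\mathbb E(\|g\|-\sqrt j)^2\le2$. Let $Z$ be a standard Gaussian $n\times\ell$ matrix with $\ell\le n/4$. Its singular values lie in $[\sqrt n/4,2\sqrt n]$ except with probability $2e^{-cn}$. In its polar decomposition $Z=OH$, the factor $O$ is uniformly distributed and independent of $H$.

**(F2) Contraction.** For i.i.d. random vectors $X_i$, symmetrization and contraction give
$$\mathbb E\sup_{\|a\|\le1}\Big|\frac1n\sum_i|\langle a,X_i\rangle|-\mathbb E|\langle a,X_1\rangle|\Big|\le4\sqrt{\mathbb E\|X_1\|^2/n}.$$

**(F3) Half-spaces.** Let $B$ range over the sets $\{\theta:\langle\theta,x\rangle>t\}$, a class of VC dimension at most $d+1$. Let $\Theta\sim\rho^{\otimes m}$, and put $\Sigma(B)=\frac1m\sum_j\epsilon_j\mathbf 1_B(\theta_j)$ with independent fair signs $\epsilon_j$. Dudley's inequality and the VC covering bound give, for $q\in(0,1]$,
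$$\mathbb E_\epsilon\sup_{\rho_\Theta(B)\le q}|\Sigma(B)|\le C\sqrt{(d/m)\,q\log(e/q)}.$$
Summing over dyadic $q$ yields a random variable $V$ with
$$|\Sigma(B)|\le V\rho_\Theta(B)^{1/3}\ \text{ for all }B,\qquad\mathbb E[V\mid\Theta]\le C\sqrt{d/m}.$$
By symmetrization, $V'=\sup_B|\rho_\Theta(B)-\rho(B)|$ satisfies $\mathbb EV'\le C\sqrt{d/m}$.

**(F4) Hermite expansion.** Suppose $|\sigma|\le1$ and $\sigma$ is orthogonal in $L^2(\gamma_1)$ to all polynomials of degree less than $k$. For jointly Gaussian standard variables $N,N'$ with correlation $\varrho$, we have $|\mathbb E\,\sigma(N)\sigma(N')|\le|\varrho|^k$.

**(F5) Max-SW.** Write $D_{\xi,\mu}(\theta)=\mathrm W_1(\theta^*_\sharp\xi,\theta^*_\sharp\mu)$. Boedihardjo (2024, Theorem 1.1) gives $\mathbb E\sup_\theta D_{\mu_n,\mu}(\theta)\le Cn^{-1/2}(\int\|x\|^3d\mu)^{1/3}$. For $\mu\in\mathcal M$, we have $(\int\|x\|^4d\mu)^{1/4}\le4\sqrt d$, so this is at most $C\sqrt{d/n}$.

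Finally, for $t>0$ put $a^\pm_\theta(t)=\xi(\pm\langle\theta,x\rangle>t)$ and $b^\pm_\theta(t)=\mu(\pm\langle\theta,x\rangle>t)$. The c.d.f. formula for $\mathrm W_1$ and the identity $|a-b|=a-b+2(b-a)_+$ give
$$D_{\xi,\mu}(\theta)=\sum_\pm\int_0^\infty|a^\pm_\theta-b^\pm_\theta|\,dt=\int|\langle\theta,x\rangle|\,d(\xi-\mu)+2\sum_\pm\int_0^\infty(b^\pm_\theta-a^\pm_\theta)_+\,dt.\tag{A1}$$

## A2. Postponed Proofs for Section 3

### A2.1. Bias of the Planted Slices

Run Algorithm 1 on i.i.d. points $x_i\sim\gamma_d$ and draw one slice $\theta$. With $N_1,N_2$ independent standard normal variables, define
$$T=\frac1n\sum_i|\langle\theta,x_i\rangle|-\sqrt{\tfrac2\pi},\qquad t_0=\frac{\tau\ell}{\sqrt{nd}},\qquad\kappa=\sqrt{\tfrac2\pi}\,\mathbb E\big[\sigma(N_1)\operatorname{sgn}(\sqrt rN_1+\sqrt\ell N_2)\big].$$

**Lemma A1.** There are absolute constants $c_0,c_1>0$ with the following property. If $\sigma$ is $L$-Lipschitz, $\sqrt d\le\ell\le d/4$ and
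$$\tau+(1+L)\ell^{-1/4}\le c_0|\kappa|,\tag{A2}$$
then
$$\mathbb E\big(c_1|\kappa|t_0-\operatorname{sgn}(\kappa)T\big)_+\le C/\sqrt n.\tag{A3}$$
If moreover $\kappa>0$ and $\mu=\nu=\gamma_d$, then $\mathbb E(c_1\kappa t_0-\mathrm{gap}(\rho))_+\le C/\sqrt n$ for both $\rho=\hat\rho$ and $\rho=\rho_\Theta$.

*Proof.* **Step 1: a good event.** Write $Z=OH$, $q=O^\top s$, $R=\|(u,v)\|$ and $W=(w_i)_i$. The vector $s$ is independent of $Z$, and $\|s\|=\|\zeta\|$. By rotation invariance, $q$ has the law of $O^\top\zeta$, which is $\gamma_\ell$. Hence $v\sim\gamma_\ell$. Since $v$ is independent of $H$, the ratio $\|Zv\|/\|v\|=\|H\bar v\|$ has the $\chi_n$ distribution.

Put $\eta=\ell^{-1/4}$. Let $\mathcal E$ be the event that:

- $\|u\|,\|v\|,\|q\|,\|s\|$ are within factors $1\pm\eta$ of $\sqrt r,\sqrt\ell,\sqrt\ell,\sqrt n$, respectively;
- the spectrum of $H$ lies in $[\sqrt n/4,2\sqrt n]$.

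By (F1), $\mathbb P(\mathcal E^c)\le Ce^{-c\sqrt\ell}$.

**Step 2: the projected sample.** Decompose $Zv=\lambda\bar s+\varrho f$, where $\varrho\ge0$ and $f\perp s$ is a unit vector. Then $\lambda=\lambda_1+\lambda_2$ with
$$\lambda_1=\frac{\tau\langle q,Hq\rangle}{\|s\|},\qquad\lambda_2=\sqrt{1-\tau^2}\,\langle Z^\top\bar s,g\rangle .$$
We have $\mathbb E\lambda_2^2\le\ell$, and $c\tau\ell\le\lambda_1\le C\tau\ell$ on $\mathcal E$.

Condition on $(W,u,s)$. If $Q$ is orthogonal and fixes $s$, replacing $Z$ by $QZ$ preserves its law, leaves $v$ unchanged, and sends $f$ to $Qf$. Thus $f$ is conditionally uniform on the unit sphere of $s^\perp$. Draw $N\sim\gamma_1$ and $\chi\sim\chi_{n-1}$ independently of each other and of everything else. Then $G=N\bar s+\chi f$ has law $\gamma_n$ and is independent of $(W,u,s)$. Moreover,
$$Zv=\|v\|G+\lambda_1\bar s+E,\qquad E=(\lambda_2-\|v\|N)\bar s+(\varrho-\|v\|\chi)f.$$
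Since $\|Zv\|^2=\lambda^2+\varrho^2$,
$$\big|\varrho-\|v\|\chi\big|\le\frac{\lambda^2}{\|Zv\|}+\|v\|\,\Big|\frac{\|Zv\|}{\|v\|}-\chi\Big|.$$
The last absolute value has bounded expectation by (F1). On $\mathcal E$ we have $\|Zv\|\ge c\sqrt{n\ell}$, and therefore
$$\|E\|\le C\tau^2\ell^{3/2}/\sqrt n+Y_1,\qquad Y_1\ge0,\quad\mathbb EY_1\le C\sqrt\ell.\tag{A4}$$

Set $\xi_i=(\langle\bar u,w_i\rangle,G_i)$, $\beta=(\|u\|,\|v\|)/R$ and $t=\lambda_1/(R\|s\|)$. We obtain
$$\langle\theta,x_i\rangle=\langle\beta,\xi_i\rangle+ts_i+E_i/R.\tag{A5}$$
On $\mathcal E$, we have $2c_1t_0\le t\le Ct_0$ for an absolute constant $c_1$. Note that $t_0\le\tau$. By (A4), still on $\mathcal E$,
$$\frac1n\sum_i\frac{|E_i|}R\le\frac{\|E\|}{R\sqrt n}\le C\tau t_0+\frac{CY_1}{\sqrt{nd}}.\tag{A6}$$

**Step 3: first-order expansion.** Given $u$, the vectors $(\xi_i,s_i)$ are i.i.d., $\xi_i\sim\gamma_2$, and $|s_i|=|\zeta_i|$ is independent of $\xi_i$. For deterministic $\beta'\in\mathbb S^1$ and $t'\in\mathbb R$, let
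$$F_u(\beta',t')=\mathbb E\big[|\langle\beta',\xi_1\rangle+t's_1|\,\big|\,u\big].$$
Fact (F2) is uniform in $(\beta',t')$, so it applies at the random point $(\beta,t)$. On $\mathcal E$,
$$\Big|\frac1n\sum_i|\langle\beta,\xi_i\rangle+ts_i|-F_u(\beta,t)\Big|\le Y_2,\qquad Y_2\ge0,\quad\mathbb EY_2\le C/\sqrt n.\tag{A7}$$

For real $y\ne0$ and $h$, we have $0\le|y+h|-|y|-h\operatorname{sgn}y\le2|h|\mathbf 1_{|y|\le|h|}$. The Gaussian density is bounded, so
$$\Big|F_u(\beta',t')-\sqrt{\tfrac2\pi}-t'\kappa_u(\beta')\Big|\le2t'^2,\tag{A8}$$
where $\kappa_u(\beta')=\sqrt{2/\pi}\,\mathbb E[\sigma(\langle u,\bar w_1\rangle)\operatorname{sgn}\langle\beta',\xi_1\rangle\mid u]$.

We compare $\kappa_u(\beta)$ with $\kappa$. First,
$$\langle u,\bar w_1\rangle-\langle\bar u,w_1\rangle=\langle\bar u,\bar w_1\rangle(\|u\|-\|w_1\|).$$
For $u$ as in $\mathcal E$, this has conditional $L^1$ norm at most $r^{-1/2}(\eta\sqrt r+\sqrt2)\le3\eta$. Second, on $\mathcal E$ the angle between $\beta$ and $(\sqrt r,\sqrt\ell)$ is at most $C\eta$. For two fixed directions at that angle, the signs of the projections of $\xi_1$ differ with probability at most $C\eta$. Hence $|\kappa_u(\beta)-\kappa|\le C(1+L)\eta$ on $\mathcal E$.

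**Step 4: conclusion.** Combining this with (A5)–(A8) gives, on $\mathcal E$,
$$|T-t\kappa|\le Ct_0\big(\tau+(1+L)\eta\big)+Y_3,\qquad Y_3\ge0,\quad\mathbb EY_3\le C/\sqrt n.$$
If $c_0$ is small enough, (A2) implies $\operatorname{sgn}(\kappa)T\ge c_1|\kappa|t_0-Y_3$ on $\mathcal E$. Since $\|T\|_{L^2}\le1+\sqrt d$, the complement contributes at most $C\sqrt d\,e^{-cd^{1/4}}\le n^{-1/2}$ to (A3). This proves (A3).

Now let $\mu=\nu=\gamma_d$, and define $T'$ like $T$ with the $y_i$ in place of the $x_i$. Testing $\mathrm W_1$ against $|\cdot|$ gives $\mathrm{gap}(\delta_\theta)\ge T-T'$. The slice is independent of the $y_i$, so $\mathbb E|T'|\le n^{-1/2}$. The last claim therefore holds for $\delta_\theta$. Jensen's inequality extends it to $\hat\rho$ and $\rho_\Theta$. ∎

### A2.2. Proof of Theorem 2

**Parameters.** Take $\ell=\lfloor d/4\rfloor$, and let $k$ be the least even integer with $k\ge8A+6$. Let $N\sim\gamma_1$. The function $h(a)=\mathbb E\operatorname{sgn}(\sqrt3a+N)$ is bounded and nonconstant, so it is not a polynomial. Hence the functionals
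$$\sigma\mapsto\mathbb E\,\sigma(N)N^j\quad(0\le j<k),\qquad\sigma\mapsto\mathbb E\,\sigma(N)h(N)$$
are linearly independent on $C_c^\infty(\mathbb R)$. Choose $\sigma\in C_c^\infty(\mathbb R)$ on which the first $k$ vanish and the last is positive, and rescale it so that $|\sigma|\le1$. This choice depends only on $A$.

Since $r/\ell\to3$, $\kappa$ tends to a limit $\kappa_\infty>0$ as $d\to\infty$. Put
$$\tau_0=\min(1/20,\ c_0\kappa_\infty/4),\qquad\tau=\tau_0\sqrt{n/(n+m)}.$$
For large $d$, condition (A2) holds and $t_0=\tau_0(\ell/d)\Delta$. Lemma A1 gives (3).

**Hybrids.** Let $P_i$ be the law of $\Theta$ when, in every slice, $b_1,\dots,b_i$ are replaced by independent fair signs. Then $P_0=\mathrm{Law}(\Theta)$. Under $P_n$, the vector $s$ has law $\gamma_n$ and is independent of $u$ and the data. As $O^\top O=I_\ell$, we get $P_n=\mathcal U^{\otimes m}$.

To compare $P_{i-1}$ with $P_i$, condition on $Z$ and $(w_j)_{j\ne i}$. Let $o_j$ denote the rows of $O$, and set
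$$a=\frac{\tau\|o_i\|}{\sqrt{1-\tau^2}},\qquad y=as_i+\langle g,\bar o_i\rangle.$$
If $g^\perp$ is the component of $g$ orthogonal to $o_i$, then
$$v=\sqrt{1-\tau^2}\,(y\bar o_i+g^\perp)+\tau\sum_{j\ne i}s_jo_j.$$
Thus each slice is obtained from its pair $(u,y)$ by a Markov kernel that does not involve $w_i$ and is the same in both hybrids. It suffices to compare the laws of the $m$ pairs $(u,y)$.

By (F1), except with probability $Ce^{-cd}$, we have $\|z_i\|^2\le4\ell$ and the singular values of $Z$ are at least $\sqrt n/4$. In that case $\|o_i\|^2\le16d/n$, and
$$ma^2\le32\tau_0^2d\le r/8.\tag{A9}$$

**One hybrid step.** When $b_i$ is fair, $s_i\sim\gamma_1$ and $y\sim\mathcal N(0,1+a^2)$ is independent of $u$. Under this law, let $\psi(y)=\mathbb E[\operatorname{sgn}s_i\mid y]$. Given $y$, the variable $s_i$ is $\mathcal N\big(\frac{ay}{1+a^2},\frac1{1+a^2}\big)$. Hence $\psi$ is odd and $|\psi(y)|\le a|y|/\sqrt{1+a^2}$. In particular, $\mathbb E\psi=0$ and $\mathbb E\psi^2\le a^2$.

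Given $\bar w_i=w$, the likelihood ratio of one biased pair with respect to a fair pair is $1+\sigma(\langle u,w\rangle)\psi(y)$. Let $w,w'$ be independent and uniform on $\mathbb S^{r-1}$, and put $\varrho=\langle w,w'\rangle$. The chi-square divergence between the laws of the $m$ pairs satisfies
$$1+\chi^2=\mathbb E_{w,w'}\Big(1+\mathbb E\psi^2\cdot\mathbb E_u\big[\sigma(\langle u,w\rangle)\sigma(\langle u,w'\rangle)\big]\Big)^m\le\mathbb E\,e^{r\varrho^k/8},$$
by (F4) and (A9).

For every $j$, we have $\mathbb E\varrho^{2j}\le r^{-j}\mathbb EN^{2j}$. Using $e^x-1\le xe^x$ and $\varrho^k\le\varrho^2$, then expanding the exponential,
$$\chi^2\le\frac r8\,\mathbb E\big[\varrho^ke^{r\varrho^2/8}\big]\le r^{1-k/2}\,\mathbb E\big[N^ke^{N^2/8}\big]\le C_Ad^{1-k/2}.$$
Averaging over the conditioning gives
$$\mathrm{TV}(P_{i-1},P_i)\le C_Ad^{1/2-k/4}+Ce^{-cd}\le C_Ad^{-2A-1}.$$
Summing over $i\le n\le d^A$ proves (2) for large $d$. The same argument applies to $-\sigma$. ∎

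We record one consequence. By Markov's inequality, (3) implies
$$\mathbb P\big(\mathrm{gap}(\hat\rho)<c_A\Delta/2\big)\le\frac{C_A}{\Delta\sqrt n},\tag{A10}$$
and likewise for $\rho_\Theta$.

### A2.3. Proof of Proposition 1

**Step 1: the penalty.** Let $M=C/\delta$ with $C$ large. By the triangle inequality, (F5) and Markov's inequality,
$$\sup_\theta|\mathrm{gap}(\delta_\theta)|\le M\sqrt{d/n}\le M\tag{A11}$$
with probability at least $1-\delta/4$. If $m\le n$, the constant penalty $M\sqrt{d/n}$ suffices.

Suppose $m>n$, and put $\eta=\sqrt{d/m}\le\min(1,\sqrt2\Delta)$. Let $\mathcal T$ be the set of pairs $(\xi,\mu)$ of probability measures such that
$$\mu\in\mathcal M,\qquad\int\|x\|\,d\xi\le M\sqrt d,\qquad\mathrm{SW}(\xi,\mu;\rho)\le\varepsilon(\rho)\ \text{ for all }\rho.$$
Define
$$\Psi(\Theta)=\sup_{(\xi,\mu)\in\mathcal T}\mathrm{SW}(\xi,\mu;\rho_\Theta),\qquad\Phi=2\Psi+\frac{2M}{\sqrt{m\delta}}.$$
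The supremum is unchanged on a countable $\mathrm W_1$-dense subset of $\mathcal T$. We take all suprema below over that subset, which ensures measurability.

With probability at least $1-\delta/2$, both $(\mu_n,\mu)$ and $(\nu_n,\nu)$ belong to $\mathcal T$. In that case $\mathrm{gap}(\rho_\Theta)\le2\Psi(\Theta)$. Given a dataset satisfying (A11), Chebyshev's inequality yields $\mathrm{gap}(\hat\rho)\le\mathrm{gap}(\rho_\Theta)+2M/\sqrt{m\delta}$, except with probability $\delta/4$. Thus $\Phi$ is valid.

**Step 2: its size.** Fix $\rho$ with $\varepsilon=\varepsilon(\rho)<\infty$, and let $\Theta\sim\rho^{\otimes m}$. Then
$$\Psi(\Theta)\le\varepsilon+\sup_{\mathcal T}\int D_{\xi,\mu}\,d(\rho_\Theta-\rho).$$
We split $D_{\xi,\mu}$ using the last expression in (A1).

For the linear term, apply (F2) to the unit vectors $\theta_j$. Since $\int\|x\|\,d(\xi+\mu)\le(M+4)\sqrt d$, its expected contribution is at most $4(M+4)\eta$.

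For the remaining terms, fix one sign and omit it from the notation. As $\mu\in\mathcal M$, we have $b_\theta(t)\le C(1+t)^{-4}$. The range $t>t_\star:=\eta^{-1/3}$ therefore contributes at most $Ct_\star^{-3}=C\eta$.

Fix $t\le t_\star$, and put $B_x=\{\theta:\pm\langle\theta,x\rangle>t\}$. By monotonicity,
$$a_\theta(t)\le\frac2t\int_{t/2}^ta_\theta\le b_\theta(t/2)+\frac2tD_{\xi,\mu}(\theta).$$
Integrating against $\rho$ shows that, for every pair in $\mathcal T$,
$$\int\rho(B_x)\,d(\xi+\mu)(x)=\int(a_\theta+b_\theta)(t)\,d\rho(\theta)\le p(t):=C(1+t)^{-4}+\frac{2\varepsilon}t.$$
Symmetrization and contraction, followed by (F3) and Jensen's inequality, give
$$\begin{aligned}\mathbb E\sup_{\mathcal T}\int(b_\theta-a_\theta)_+(t)\,d(\rho_\Theta-\rho)&\le2\,\mathbb E\sup_{\mathcal T}\int\Sigma(B_x)\,d(\mu-\xi)(x)\\&\le C\,\mathbb E\big[V\,(p(t)+V')^{1/3}\big]\\&\le C\eta\big((1+t)^{-4/3}+(\varepsilon/t)^{1/3}+\eta^{1/3}\big).\end{aligned}$$
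The integral of this bound over $(0,t_\star)$ is at most $C(\eta+\varepsilon^{1/3}\eta^{7/9})$. Since $\eta\le1$, we have $\varepsilon^{1/3}\eta^{7/9}\le\varepsilon^{1/3}\eta^{2/3}\le\varepsilon+\eta$. Hence $\mathbb E\Phi\le C_\delta(\varepsilon+\eta)$. ∎

### A2.4. Proof of Theorem 1

**Upper bound.** We need a version of (1) without the logarithm, and include its short proof. Let $\mu\in\mathcal G$ and apply (A1) with $\xi=\mu_n$. The linear term is an average of i.i.d. centered sub-Gaussian variables, so its sub-Gaussian norm is at most $C/\sqrt n$.

The binomial lower-tail bound $\mathbb P(b-a\ge z)\le e^{-nz^2/(2b)}$ shows that $(b_\theta^\pm-a_\theta^\pm)_+(t)$ has sub-Gaussian norm at most $C\sqrt{b_\theta^\pm(t)/n}\le Ce^{-t^2/4}/\sqrt n$. Integrating these norms in $t$ gives $\mathbb E\exp(cnD_{\mu_n,\mu}(\theta)^2)\le2$ for every $\theta$.

By Fubini's theorem and Markov's inequality, $\int\exp(cnD_{\mu_n,\mu}^2)\,d\mathcal U\le16/\delta$ with probability at least $1-\delta/8$. On this event, the Donsker-Varadhan and Jensen inequalities give
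$$\mathrm{SW}(\mu_n,\mu;\rho)\le C\sqrt{\frac{\mathrm{KL}(\rho\|\mathcal U)+\log(16/\delta)}n}\quad\text{for all }\rho.$$
Proposition 1 now gives the upper bound.

**Lower bound, first term.** Let $\Phi$ be valid, and take $\mu=\nu=\gamma_d$. Put $h=\frac1n\sum_i(x_i-y_i)$. Let $\hat\rho$ be the law of the direction of $g+\sqrt{2K}\,\bar h$, where $g\sim\gamma_d$. By data processing, $\mathrm{KL}(\hat\rho\|\mathcal U)\le K$.

With probability at least $1/10$, both $\langle g,\bar h\rangle\ge1$ and $\|g\|\le2\sqrt d$. As $K\le d$,
$$\mathrm{gap}(\hat\rho)\ge\int|\langle\theta,h\rangle|\,d\hat\rho\ge c\|h\|\sqrt{(1+K)/d}.$$
Also, $\|h\|\ge\sqrt{d/n}$ except with probability $2e^{-cd}$. Validity therefore forces $\Phi(\Theta)\ge c\sqrt{(1+K)/n}$ with probability at least $1/2$. The law of $\Theta$ is a mixture of laws $\rho^{\otimes m}$ with $\mathrm{KL}(\rho\|\mathcal U)\le K$, so $\Gamma\ge c\sqrt{(1+K)/n}$.

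**Lower bound, second term.** If the right-hand side of (A10) exceeds $1/8$, then $\Delta\le C_A/\sqrt n$ and the first term suffices. Otherwise, apply validity to Algorithm 1. Together with (A10) and (2), it gives
$$\mathbb P_{\mathcal U^{\otimes m}}\big(\Phi\ge c_A\Delta/2\big)\ge1-\delta-\tfrac18-d^{-A}\ge\tfrac12.\tag{A12}$$
Since $\mathcal U$ satisfies every KL budget, $\Gamma\ge c_A\Delta/4$. ∎

### A2.5. Proofs of Corollaries 1 and 2

For Corollary 1, use Theorem 2 with $m=4$. Let $J(\rho)=\mathbb E_{\theta,\theta'\sim\rho}|\langle\theta,\theta'\rangle|$, so that $J(\mathcal U)\le d^{-1/2}$. Put $h(\theta,\theta')=|\langle\theta,\theta'\rangle|-J(\mathcal U)$. By conditional independence and (2),
$$\mathbb E\big(J(\hat\rho)-J(\mathcal U)\big)^2=\mathbb E\,h(\theta_1,\theta_2)h(\theta_3,\theta_4)\le2d^{-A}\le2d^{-2}.$$
Thus $\hat\rho$ is feasible for DSW except with probability $2/d$, and (A10) finishes the proof.

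For Corollary 2, the condition on $m$ makes the right-hand side of (A10) at most $1/8$. The argument for (A12) then applies with $\mathrm{gap}(\rho_\Theta)$ and $\varepsilon(\rho_\Theta)$ in place of $\mathrm{gap}(\hat\rho)$ and $\Phi$. ∎

### A2.6. Proof of Theorem 3

**Upper bound.** For $\mu\in\mathcal M$, the first identity in (A1) gives
$$\mathbb ED_{\mu_n,\mu}(\theta)\le\sum_\pm\int_0^\infty\sqrt{b^\pm_\theta(t)/n}\,dt\le C/\sqrt n.$$
By Markov's inequality, Proposition 1 applies with $\varepsilon(\mathcal U)=C/(\delta\sqrt n)$ and $\varepsilon=\infty$ elsewhere.

**Lower bound.** The argument for the first term in Section A2.4, with $K=0$, gives $c/\sqrt n$. We may therefore assume that $\Delta\sqrt n$ exceeds a large constant depending on $A$.

Draw $X_1,\dots,X_{2n}$ i.i.d. from $\gamma_d$, and set $\mu_X=\frac1{2n}\sum_j\delta_{X_j}$ and $\nu=\delta_0$. By the Chevet-Gordon inequality, the matrix with rows $X_j$ has expected $\ell_2\to\ell_4$ norm at most $(6n)^{1/4}+\sqrt d$. This norm is $1$-Lipschitz in the entries. Hence, except with probability $e^{-d/2}$,
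$$\sup_\theta\|\langle\theta,\cdot\rangle\|_{L^4(\mu_X)}\le3^{1/4}+2\sqrt d\,(2n)^{-1/4}<4,$$
so that $\mu_X\in\mathcal M$.

Generate the data as $x_i=X_{I_i}$, with independent uniform indices $I_i$. Let $J$ consist of the first $n$ indices that were not drawn. Define $\hat\rho$ by running Algorithm 1 on $(X_j)_{j\in J}$, with the parameters of Theorem 2 and activation $-\sigma$. For each fixed $X$ with distinct points, this is a learning rule.

The points $(X_j)_{j\in J}$ are i.i.d. Gaussian, and independent of the indices and the remaining points. By (2), the joint law of $(S_n,\Theta)$ is within total variation $d^{-A}$ of $\mathrm{Law}(S_n)\otimes\mathcal U^{\otimes m}$.

Let $T$, $T'$ and $T''$ be the statistic of Section A2.1 computed on $(X_j)_{j\in J}$, on $(X_j)_{j\notin J}$ and on $(x_i)_i$, respectively. Since $\nu=\nu_n=\delta_0$,
$$\mathrm{gap}(\delta_\theta)=T''-\tfrac12T-\tfrac12T'.$$
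Independence gives $\mathbb ET'^2\le1/n$ and $\mathbb ET''^2\le n^{-2}\sum_{i,j}\mathbb P(I_i=I_j)\le2/n$. Now $\kappa<0$, so (A3) and Jensen's inequality yield
$$\mathbb E\big(c_A\Delta-\mathrm{gap}(\hat\rho)\big)_+\le C/\sqrt n.$$
Thus $\mathrm{gap}(\hat\rho)\ge c_A\Delta/2$ with probability at least $7/8$.

Apply validity for each $X$ with $\mu_X\in\mathcal M$. Then replace $\Theta$ by an independent $\Theta'\sim\mathcal U^{\otimes m}$, using the total variation bound. We obtain
$$\mathbb P\big(\mu_X\in\mathcal M,\ \Phi(S_n,\Theta')\ge c_A\Delta/2\big)\ge1-\delta-\tfrac18-2e^{-d/2}-d^{-A}\ge\tfrac12.$$
So some fixed $\mu_X\in\mathcal M$ has $\mathbb E\Phi(S_n,\Theta')\ge c_A\Delta/4$. ∎

## A3. Postponed Proof for Section 4

*Proof of Theorem 4.* Given a large CLWE dimension $d_0$, put $d=d_0^{\lceil4/\alpha\rceil}$, so that $\omega\le Cd^{\alpha/8}$. Take $\mu=\nu=\gamma_d$, and run Algorithm 1 with
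$$\ell=\lfloor d/\omega^2\rfloor,\qquad\sigma(a)=e^{-\pi/4}\sin(\omega a),\qquad\tau=c'/\omega,$$
where $c'$ is a small absolute constant.

**The gap.** Rotating $(N_1,N_2)$ in the definition of $\kappa$ gives
$$\kappa=\sqrt{2/\pi}\;e^{-\pi/4}\,e^{-\omega^2\ell/(2d)}\;\mathbb E\sin\big(\omega\sqrt{r/d}\,|N|\big).$$
For $t\ge1$,
$$\mathbb E\sin(t|N|)=\sqrt{\tfrac2\pi}\,e^{-t^2/2}\int_0^te^{y^2/2}dy\ge\sqrt{\tfrac2\pi}\,\frac{1-e^{-t^2/2}}t\ge\frac ct,$$
where the first inequality inserts the factor $y/t\le1$ in the integral. Hence $\kappa\ge c/\omega$.

For large $d$, we have $\sqrt d\le\ell\le d/4$. Also $L\le\omega$, and $(1+\omega)\ell^{-1/4}\le C\omega^{3/2}d^{-1/4}=o(1/\omega)$. So (A2) holds when $c'$ is small enough. By Lemma A1 and Markov's inequality, with probability $1-o(1)$,
$$\mathrm{gap}(\hat\rho)\ge c\,\omega^{-4}\sqrt{d/n}\ge c\,d^{-\alpha/2}\sqrt{d/n}.$$

Consider the test that accepts when $\Phi(\Theta)>4d^{-\alpha}\sqrt{d/n}$, and define the hybrids $P_i$ as in Section A2.2. By validity, the test accepts under $P_0$ with probability at least $3/4-o(1)$. By Markov's inequality, it accepts under $P_n=\mathcal U^{\otimes m}$ with probability at most $1/4$.

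**The reduction.** Take $m$ challenge pairs $(u,\phi)$. Pad each $u$ to dimension $r$ with independent Gaussian coordinates, and apply one common uniform rotation. This preserves the form of both challenge distributions. The secret $w$, if present, becomes uniform on $\mathbb S^{r-1}$.

Choose $i$ uniformly in $\{1,\dots,n\}$, and generate $Z$ and $(w_j)_{j>i}$. Turn each pair into a slice by Algorithm 1, using its vector $u$ and the following signs:

- $b_j$ is fair for $j<i$;
- $b_i$ has mean $\sin\phi$;
- $b_j$ has mean $\sigma(\langle u,\bar w_j\rangle)$ for $j>i$.

For CLWE samples, $\mathbb E[\sin\phi\mid u,w]=\sigma(\langle u,w\rangle)$, so the slices have law $P_{i-1}$. For uniform phases, $b_i$ is fair and the slices have law $P_i$. Averaging over $i$, the differences in acceptance probability telescope. The test therefore distinguishes the two cases with advantage at least $(1/2-o(1))/n$. Its running time and $n$ are both polynomial in $d_0$. ∎
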